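# Over-approximation of weakly-hard constraints with optimal language growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weakly-hard constraint AnyMiss$(m,k)$ allows at most $m$ deadline misses in any $k$ consecutive jobs. Its minimal automaton has $\binom km$ states, too many for stability verification at realistic window sizes. De Maeyer, Hermanns and Maggio replace it by smaller deterministic automata, still of size $\Omega(k^{m-1})$, that accept more words. They propose to choose among these by the growth rate of the language, which is the largest eigenvalue of the adjacency matrix. We determine the best trade-off between size and this eigenvalue, up to factors $k^{o(1)}$, for fixed $m\ge2$ and $k\to\infty$. Define the *excess* of an over-approximation as $k$ times the logarithm of the ratio of its eigenvalue to the exact one. With $k^{1+(m-1)\alpha}$ states, for fixed $0<\alpha<1$, the least excess of a deterministic automaton is $k^{-\alpha+o(1)}$. An unambiguous automaton, which fits the same stability test, reaches $k^{-m\alpha+o(1)}$, and no automaton improves on this exponent. In particular, excess $1/k$ takes $k^{m-o(1)}$ deterministic states but only $k^{2-1/m+o(1)}$ unambiguous ones.

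## 1 Introduction

Control tasks can often tolerate occasional deadline misses, and weakly-hard constraints [2] specify which patterns of misses may occur. To verify stability under AnyMiss$(m,k)$, one combines the closed-loop matrices with an automaton for the constraint and bounds a joint spectral radius [9]. The bottleneck is the automaton, which has $\binom km$ states [8].

De Maeyer, Hermanns and Maggio [4] address this with deterministic automata Trim$(m,k,c)$ that accept a superset of the admissible words. They explain the success of these automata through language growth. The number of accepted words of length $\ell$ grows like $1.028^\ell$ for AnyMiss$(2,300)$, like $1.030^\ell$ for a Trim automaton with 635 states, and like $1.151^\ell$ for a shortened window of similar cost. They suggest using this rate to select an over-approximation. This raises the question of how good a rate any automaton of a given size can have.

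We answer the question for a fixed miss budget and a large window. The main construction is an unambiguous automaton whose excess growth is, up to $k^{o(1)}$, the $m$-th power of the best deterministic one. We prove matching lower bounds for both classes. The gain is specific to approximation, since nondeterminism saves no state at all when the language must be exact. For $m\ge3$, any fixed $\delta>0$ and large $k$, we obtain an automaton that is smaller than every Trim automaton and grows more slowly than every deterministic over-approximation with $k^{m-\delta}$ states.

The closest earlier work is [4], which gives a formula for the growth rate but no bound on the best achievable one. Rounding time to blocks, used in our simple deterministic upper bound, is known from slack windows in streaming [1] and from skip-sliding window codes [10]. Marcus and Roth [6] bound the size of encoders, which approximate a constraint from inside. Dyadic decompositions into rectangles appear in work on common information by Li and El Gamal [5]. Our lower bounds treat a state as a variable that makes past and future almost independent, in the spirit of [11, 3].

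Section 2 states the problem and the result. Section 3 gives the constructions, Section 4 the lower bounds, and Section 5 concludes. Appendices A–D contain the deferred proofs.

## 2 Background and problem statement

A deadline miss is written $0$ and a hit is written $1$.

**Definition 2.1 (Gaps and tests).** A word is *admissible* if each of its factors of length at most $k$ contains at most $m$ misses. The *gap* $g_j$ is the number of hits between misses $j$ and $j+1$. *Test* $i$ consists of the gaps $i,\dots,i+m-1$ and has *slack*
$$s_i=g_i+\dots+g_{i+m-1}-(k-m).$$
It *fails* if $s_i<0$.

A word is admissible exactly when no test fails. In particular, inserting hits preserves admissibility.

**Definition 2.2 (Automata).** An *automaton* $\mathcal T$ is a finite directed graph with transitions labelled $0$ or $1$.

- Its size $|\mathcal T|$ is its number of states, and its language $\mathcal L(\mathcal T)$ consists of the labels of its finite paths.
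- Its adjacency matrices for the two labels are $\Pi_0,\Pi_1$, and $\lambda(\mathcal T)$ is the spectral radius of $\Pi_0+\Pi_1$.
- It is *deterministic* if each state has at most one outgoing transition per label.
- It is *unambiguous* if a finite path is determined by its label and its two endpoints.
- It is an *over-approximation* if $\mathcal L(\mathcal T)$ contains every admissible word.

We omit initial and final states because neither the eigenvalue nor the stability test uses them. Deterministic automata are unambiguous. A *run* is a bi-infinite path with infinitely many misses in both directions.

**Remark 2.3.** Let $\mathcal T$ be unambiguous. The numbers of paths and of words of length $\ell$ differ by a factor at most $|\mathcal T|^2$, so $\lambda(\mathcal T)$ is the growth rate of the language. Moreover, every product of $\Pi_0$ and $\Pi_1$ has entries in $\{0,1\}$, so its norm is zero or lies in $[1,|\mathcal T|]$. For closed-loop matrices $\Phi_0,\Phi_1$, the condition $\mathrm{jsr}(\Pi_0\otimes\Phi_0,\Pi_1\otimes\Phi_1)<1$ used in [4] therefore characterizes exponential stability under $\mathcal L(\mathcal T)$, just as in the deterministic case.

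**Remark 2.4.** Every automaton for the exact language has at least $\binom km$ states, by the usual fooling-set argument. Let $w,w'$ have length $k$ and exactly $m$ misses. Then $ww'$ is admissible if and only if each miss of $w'$ is positioned no earlier than the corresponding miss of $w$. Paths for $ww$ and $w'w'$ can thus share their middle state only if $w=w'$.

**Notation.** Throughout, $m\ge2$ and $0<\alpha<1$ are fixed and $k$ is large. We write $f\lesssim g$ if $f\le g\,(\ln k)^C$ for a constant $C$. Intervals consist of integers, and a cube is a product of intervals of equal length. Let $\lambda$ be the eigenvalue of the minimal automaton. For each $k$, the number of admissible words of length $\ell$ is asymptotic to a constant times $\lambda^\ell$ [4, Appendix C]. Put
$$D=\lfloor k/\ln k\rfloor,\qquad d=\lceil k^{1-\alpha}\rceil .$$
Counting words of length $k$ gives $\lambda^k\le(k+1)^m$, and hence
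$$k\ln\lambda=O(\ln k),\qquad \lambda^D=O(1).\tag{1}$$

### 2.1 Problem statement

Given a bound on the number of states, we seek an over-approximation $\mathcal T$ that minimizes the *excess*
$$\varepsilon(\mathcal T)=k\ln\frac{\lambda(\mathcal T)}{\lambda}.$$
For unambiguous $\mathcal T$, the ratio of accepted to admissible words grows asymptotically by the factor $e^{\varepsilon(\mathcal T)}$ per window.

**Theorem 2.5.** *Fix $m\ge2$ and $0<\alpha<1$. As $k\to\infty$, the least excess of an over-approximation of* AnyMiss$(m,k)$ *with at most $k^{1+(m-1)\alpha}$ states is*

1. *$k^{-\alpha+o(1)}$ among deterministic automata;*
2. *$k^{-m\alpha+o(1)}$ among unambiguous automata, and also among all automata.*

*Proof.* For the upper bounds, apply Proposition 3.2 and Theorems 3.7–3.9 with any fixed $\alpha'\in(0,\alpha)$. For the lower bounds, apply Theorems 4.5 and 4.6 with any fixed $\alpha'\in(\alpha,1)$ and $\delta>0$. Then let $\alpha'\to\alpha$ and $\delta\to0$. ∎

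Taking $\alpha$ near $1$ in the first part and near $1/m$ in the second gives the following.

**Corollary 2.6.** *For fixed $m\ge2$, the smallest over-approximation with excess at most $1/k$ has $k^{m-o(1)}$ states among deterministic automata and $k^{2-1/m+o(1)}$ states among unambiguous automata.*

## 3 Finding an optimal compression

Both constructions rest on one principle: the excess is small if tests can fail only within a sparse set of local patterns. The *neighbourhood* of gap $j$ is the vector $(g_{j-m+1},\dots,g_{j+m-1})$.

**Lemma 3.1.** *Let $Z\subseteq\mathbb Z^{2m-1}$ contain at most a fraction $\varphi$ of every cube of side $D$. Let $\mathcal T$ be an unambiguous over-approximation in which every finite path extends to a run. Suppose that, in every run, each failed test has slack at least $-D$ and contains a gap whose neighbourhood is in $Z$. Then $\varepsilon(\mathcal T)=O(\varphi)$.*

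*Proof.* See Appendix C. ∎

**Proposition 3.2.** *There is a deterministic over-approximation with $O(k^{1+(m-1)\alpha})$ states and excess $O(k^{-\alpha}\ln k)$.*

*Proof.* Store the number of hits since the last miss, capped at $k$. Also store the previous $m-1$ gaps, capped at $k$ and rounded up to multiples of $d$. Allow a miss when the stored numbers sum to at least $k-m$. Keep the states reachable from the state whose entries are all maximal.

This is a strongly connected over-approximation with $O(k(k/d)^{m-1})$ states. A failed test $j$ has $-md\le s_j<0$. This condition on the neighbourhood of gap $j$ defines a set $Z$ with $\varphi=md/D$, and Lemma 3.1 applies. ∎

Two ideas improve on this. First, most tests are settled by a few leading digits of their gaps. A nondeterministic automaton can guess how many digits each test needs, and give up only when the tests sharing a gap are jointly too expensive. Second, the counter that measures a gap can also perform an addition. The miss before the gap chooses where the counter starts, and the miss after it sees where the counter ends. The difficulty is to combine these ideas while keeping every guess unique.

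### 3.1 Evaluating the tests digit by digit

Put $B=k^\alpha$ and $\beta=2^{\lceil\sqrt{\log_2k}\rceil}$, and let $n$ be least with $\beta^n\ge k$. Then $n=O(\sqrt{\ln k})$, and
$$\beta^n=k^{1+o(1)},\qquad \beta^{O(1)}(\ln k)^{O(n)}=k^{o(1)}.$$
Adding one base-$\beta$ digit to a partial sum $p$ gives a pair $(p,p')$ in
$$\Gamma=\{(p,p')\in\mathbb Z^2: 0\le p<m\beta,\ 0\le p'-p<\beta\}.$$

**Lemma 3.3.** *The set $\Gamma$ has a partition into products of intervals, called tiles, each assigned a width $\kappa\in\{1,2,4,\dots,\beta\}$, such that:*

1. *$\{0\}\times[0,\beta)$ is a tile of width $\beta$;*
2. *at most $8m\beta/\kappa$ tiles have width $\kappa$;*
3. *on the union of the tiles of width $\kappa$, the difference $p'-p$ takes at most $8\kappa$ values.*

*Proof.* See Appendix A. ∎

Consider any bi-infinite gap sequence, admissible or not. Gap $j$ is *long* if $g_j\ge\beta^n$. A test with a long gap cannot fail. A gap that is not long has base-$\beta$ digits $\gamma_{j,1},\dots,\gamma_{j,n}$, most significant first.

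For a test $i$ without long gaps, put $S_{i,r}=\sum_{j=i}^{i+m-1}\gamma_{j,r}$. The first $r$ digit sums confine $s_i$ between
$$\underline s_{i,r}=\sum_{r'\le r}S_{i,r'}\beta^{n-r'}-(k-m)\qquad\text{and}\qquad \overline s_{i,r}=\underline s_{i,r}+m(\beta^{n-r}-1).$$
The test is *open after level $r$* if $\underline s_{i,r}<0\le\overline s_{i,r}$. In that case
$$|s_i|<m\beta^{n-r}.\tag{2}$$
Every such test is open after level $0$, and none is open after level $n$.

**Definition 3.4 (Active tests, layers and prices).** We define the following by induction on the level $r\ge1$.

> **(R)** A test is *active* at level $1$ if and only if it has no long gap. It is active at level $r+1$ if and only if it is active at level $r$, it is open after level $r$, and none of its gaps is full after level $r$.

Let $I_{j,r}$ be the set of tests that contain gap $j$ and are active at level $r$. For $i\in I_{j,r}$, the *partial sums* before and after gap $j$ are
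$$p_i=\gamma_{i,r}+\dots+\gamma_{j-1,r},\qquad p_i'=p_i+\gamma_{j,r}.$$
Let $i^*=\max I_{j,r}$. The *layer* of gap $j$ at level $r$ consists of the tile containing $(p_{i^*},p'_{i^*})$ and the differences $p_i-p_{i^*}$ for $i\in I_{j,r}$. If the tile has width $\kappa_{j,r}$, the layer has *price*
$$c_{j,r}=\beta^{|I_{j,r}|}/\kappa_{j,r}.$$
If $I_{j,r}=\emptyset$, the layer is empty and has price $1$. Gap $j$ is *full after level $r$* if $c_{j,1}\cdots c_{j,r}\ge B^{m-1}$. The *depth* $e_i$ of test $i$ is the number of levels at which it is active.

If $|I_{j,r}|=m$, then $i^*=j$ and $p_{i^*}=0$, so $\kappa_{j,r}=\beta$. Also, once a gap is full, all its later layers are empty. Therefore
$$1\le c_{j,r}\le\beta^{m-1},\qquad \prod_r c_{j,r}\le(\beta B)^{m-1}.\tag{3}$$

### 3.2 Automaton $\mathcal U$ as an unambiguous over-approximation

**Definition 3.5 (Records and splits).** The *summary* at index $j$ lists whether gap $j$ is long, the widths of its nonempty layers, the depth $e_j$, and the sums $S_{j,1},\dots,S_{j,e_j}$. The *record* $R_j$ consists of the summaries at $j-m+1,\dots,j+m-1$ and the layers of gap $j$. Indices in a record are taken relative to $j$.

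The *split* $(a_j,b_j)$ of a long gap is $(0,\beta^n)$. For any other gap, the $r$-th digits of $a_j$ and $b_j$ are
$$a_{j,r}=\max Y-p_{i^*},\qquad b_{j,r}=p'_{i^*}-\max Y$$
if the layer has tile $Y\times Y'$. They are $a_{j,r}=0$ and $b_{j,r}=\gamma_{j,r}$ if the layer is empty.

These digits are nonnegative, because $(\max Y,p'_{i^*})\in\Gamma$, and they sum to $\gamma_{j,r}$. Thus $a_j+b_j=g_j$ unless the gap is long. Note also that rule (R) for test $j$ can be checked from the summaries in $R_j$ alone.

**Definition 3.6 (The automaton $\mathcal U$).** The states are the pairs $(R,u)$, where $R$ is a record of some admissible gap sequence and $|u|\le\beta^n$. The transitions are
$$(R,u)\xrightarrow{1}(R,\min(u+1,\beta^n)),\qquad (R_j,b_j)\xrightarrow{0}(R_{j+1},-a_{j+1}),$$
the latter for every admissible gap sequence and every $j$. Finally, all states and transitions that lie on no run are deleted.

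Different miss transitions of a run may come from different admissible sequences. Nevertheless, a run cannot carry a false record.

**Theorem 3.7.** *Every run of $\mathcal U$ traverses gap $j$ from $(R_j,-a_j)$ to $(R_j,b_j)$, where the records and splits are those of the run's own gap sequence. The automaton $\mathcal U$ is an unambiguous over-approximation.*

*Proof.* Take a run with gaps $g_j$. For now, let $R_j,a_j,b_j$ denote the values that appear on the run, and call them *claimed*. For each miss transition, choose an admissible sequence that generates it. Gap $j$ then has a *left witness* realizing $(R_j,a_j)$ and a *right witness* realizing $(R_j,b_j)$.

Consecutive records share a witness, so they agree on their common summaries. There is therefore one sequence of claimed summaries, and it obeys (R) because every record does.

If $R_j$ claims a long gap, the counter moves from $0$ to $\beta^n$, so the gap is long. Otherwise $b_j<\beta^n$, and so $g_j=a_j+b_j$. Consider a claimed layer at level $r$ with tile $Y\times Y'$. The left witness has $p=\max Y-a_{j,r}\in Y$, and the right witness has $p'=\max Y+b_{j,r}\in Y'$. Since the tile is a product, it contains $(p,p')$. Hence
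$$a_{j,r}+b_{j,r}=p'-p<\beta .$$
At an empty layer $a_{j,r}=0$. So the addition $a_j+b_j$ has no carries, the gap is not long, and at each nonempty layer its true digit is $\gamma_{j,r}=p'-p$.

Both witnesses have the differences stored in the layer. For every test $i$ claimed to be in $I_{j,r}$, the value $p_i'$ in the right witness therefore equals $\gamma_{j,r}$ plus the value $p_i$ in the left witness. The right witness of gap $j$ is the left witness of gap $j+1$, so these identities chain along test $i$. The chain starts at $0$ and ends at the claimed $S_{i,r}$. Thus all these partial sums and digit sums are the true ones.

Now use induction on $r$. Claimed and true activity agree at level $1$. If they agree up to level $r$, then so do the layers, because the tiles partition $\Gamma$, and hence so do the prices. By (R), activity agrees at level $r+1$. All records, and with them all splits, are therefore the true ones.

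A run is thus determined by its label. Two distinct paths with the same label and endpoints would extend to two distinct runs with the same label, so $\mathcal U$ is unambiguous. Finally, every admissible word extends to an admissible bi-infinite gap sequence, which labels a run by Definition 3.6. ∎

### 3.3 Number of states and excess of $\mathcal U$

Prices serve two purposes. Up to a constant, a price bounds the number of ways to choose a layer. A high total price also forces a gap and its $m$ slacks into a sparse set.

**Theorem 3.8.** $|\mathcal U|\le k^{1+(m-1)\alpha+o(1)}$.

*Proof.* See Appendix B. ∎

**Theorem 3.9.** *We have $\varepsilon(\mathcal U)\le k^{-m\alpha+o(1)}$. Moreover, every word of $\mathcal L(\mathcal U)$ satisfies* AnyMiss$(m,k')$ *with $k'=k-k^{1-\alpha+o(1)}$.*

*Proof.* See Appendix C. ∎

## 4 Lower bounds

### 4.1 Typical words and their paths

Let $\mu$ be the Parry measure [7] on bi-infinite admissible words. We use its standard properties. It is stationary, ergodic and Markov of order $k$, with entropy rate $\ln\lambda$. The probability $\mu[v]$ of seeing $v$ at a given position is the limit, as $\ell\to\infty$, of the fraction of admissible words of length $2\ell+|v|$ with $v$ in the middle. Consequently,
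$$\mu[v']\ge\lambda^{|v|-|v'|}\mu[v]\tag{4}$$
whenever replacing $v$ by $v'$ preserves admissibility in every context.

If the times $-k+1,\dots,0$ contain exactly $m$ misses, let $x_1<\dots<x_m$ be the times of these misses plus $k$. Otherwise $x$ is undefined, and events involving $x$ do not hold. Let $y_1<\dots<y_m$ be the times of the first $m$ misses after time $0$. No admissible word satisfies
$$\mathrm{Bad}=\{y_i<x_i\text{ for some }i\}.$$

**Lemma 4.1.** *If $v$ begins and ends with a miss and contains $h\le2m$ misses, then $\mu[v]\lesssim k^{-h}$.*

**Lemma 4.2.** *There are an integer $\Delta\gtrsim k$ and a set $G\subseteq[\Delta,k-\Delta]^m$ such that $\mu(x\in G)\ge1/2$ and*
$$\mu(x=\xi,\ y=\xi+\sigma)\ge\tfrac14k^{-2m}\qquad\text{for all }\xi\in G,\ \sigma\in[0,\Delta)^m .$$

*Proofs.* See Appendix D. ∎

Let $\mathcal T$ be an over-approximation, and suppose $3\varepsilon(\mathcal T)\le\eta$ for some $0<\eta\le1$. By compactness, every bi-infinite admissible word labels a path of $\mathcal T$. An ergodic measure lifts to an ergodic measure through any continuous shift-commuting surjection of compact shift spaces. Hence there is a stationary ergodic measure $P$ on paths whose label has law $\mu$. Write $Q_t$ for the state after time $t$.

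The measure $P$ is supported on one strongly connected component. Let $\rho$ be the spectral radius of that component and $f$ its positive right eigenvector. The entropy rate of $P$ lies between $\ln\lambda$ and $\ln\rho$, so $\lambda\le\rho\le\lambda(\mathcal T)$.

Let $\nu_q$ be the Markov chain on the component that starts in $q$ and gives each transition $q'\to q''$ probability $f_{q''}/(\rho f_{q'})$. It follows a given closed walk of length $e$ from $q$ with probability $\rho^{-e}$. Define $P'$ by drawing the transitions at times $-k+1,\dots,0$ from $P$ and then continuing with $\nu_{Q_0}$. Under $P'$, the future depends on the past only through $Q_0$.

**Lemma 4.3.** *Every event $F$ determined by the transitions at times $-k+1,\dots,3k$ satisfies $P(F)\le\eta+2P'(F)$. Moreover, $P'(\mathrm{Bad})\le\eta$.*

*Proof.* See Appendix D. ∎

Call a state $q$ *looping* if it lies on a cycle consisting of at most $d$ hits. For each looping $q$, repeat such a cycle to obtain a fixed closed walk $W_q$ of hits with length in $[d,2d)$.

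**Lemma 4.4.** *If $q$ is not looping and $K$ is a cube of side $d$, then*
$$P(Q_0=q,\ x\in K)\lesssim d^{m-1}k^{-m},$$
$$P\big(Q_0=q,\ x\in K,\ y-x\in[0,d)^m\big)\lesssim d^{2m-1}k^{-2m}.$$

*Proof.* See Appendix D. ∎

### 4.2 Deterministic automata

We show that the state of a deterministic automaton must locate a typical $x$ to within $d$.

**Theorem 4.5.** *Fix $\delta>0$. Every deterministic over-approximation with $\varepsilon(\mathcal T)\le k^{-\alpha-\delta}$ has $|\mathcal T|\gtrsim k^{1+(m-1)\alpha}$.*

*Proof.* Take $\eta=3k^{-\alpha-\delta}$. Given the last $k$ transitions, the next $k$ letters determine the next $k$ transitions. Under $P$, the conditional entropy of these letters is therefore at least $k\ln\lambda$. This equals their conditional entropy given only the last $k$ letters. Hence, given the last $k$ letters, the next $k$ letters are independent of $Q_0$.

The value of $x$ determines the last $k$ letters. By Lemmas 4.1 and 4.2, there is thus a $\tau\gtrsim d/k$ such that, for every $\xi\in G$ and every $i$,
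$$P(y_i<x_i+d\mid x=\xi,\ Q_0)\ \ge\ \frac{d\Delta^{m-1}k^{-2m}}{4\mu(x=\xi)}\ \ge\ \tau.\tag{5}$$
Note that $\eta=o(\tau)$. Let $\theta_i(q)$ be the largest $\theta\in[1,k]$ with $\nu_q(y_i<\theta)\le\sqrt{\eta\tau}$. We discard three kinds of events.

- If $x_i>\theta_i(Q_0)$, then Bad has conditional $P'$-probability above $\sqrt{\eta\tau}$. By Lemma 4.3, $P(x_i>\theta_i(Q_0))\le\sqrt{\eta/\tau}=o(1)$.
- By (5) and Lemma 4.3,
$$\tau\,P\big(x\in G,\ x_i\le\theta_i(Q_0)-d\big)\le P\big(y_i<\theta_i(Q_0)\big)\le\eta+2\sqrt{\eta\tau}=o(\tau).$$
- From a looping state $q$, the only way to read hits is to follow $W_q$ repeatedly. By (1) and the lower bound on $\lambda$ in the proof of Lemma 4.2, $\nu_q(y_1<\Delta)\ge1-\rho^{-(\Delta-2d)}\gtrsim1$. Since $x_1\ge\Delta$ on $G$, this gives $P(x\in G,\ Q_0\text{ looping})\lesssim\eta$.

With probability at least $1/2-o(1)$, the state $Q_0$ is therefore not looping and $x$ lies in the cube $\prod_i(\theta_i(Q_0)-d,\theta_i(Q_0)]$. Lemma 4.4 yields $|\mathcal T|\gtrsim k^m/d^{m-1}$. ∎

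### 4.3 Arbitrary automata

A nondeterministic automaton may know the future, and need not locate a typical $x$. We show that it must still do so when all $m$ pending tests are nearly tight.

**Theorem 4.6.** *Fix $\delta>0$. Every over-approximation with $\varepsilon(\mathcal T)\le k^{-m\alpha-\delta}$ has $|\mathcal T|\gtrsim k^{1+(m-1)\alpha}$.*

*Proof.* Take $\eta=3k^{-m\alpha-\delta}$ and
$$F=\{x\in G,\ y-x\in[0,d)^m\}.$$
Lemmas 4.1 and 4.2 give $|G|\gtrsim k^m$ and $P(F)\gtrsim(d/k)^m$. Thus $\eta$, $k^{-2m}$ and any quantity $\lesssim(d/k)^{m+1}$ are all $o(P(F))$. We remove three parts of $F$, each of probability $o(P(F))$.

Call time $t$ an *exit* if $Q_t$ is looping and the path does not continue with the whole walk $W_{Q_t}$.

*(i) The state $Q_0$ is looping and time $0$ is not an exit.* Condition on the past, with $Q_0=q$, and let $e\ge d$ be the length of $W_q$. The $P'$-probability of following $W_q$ and having $y_1<x_1+d$ is
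$$\rho^{-e}\,\nu_q(y_1<x_1+d-e)\le\nu_q(y_1<x_1).$$
This part of $F$ thus has $P'$-probability at most $P'(\mathrm{Bad})\le\eta$, and $P$-probability at most $3\eta$.

*(ii) Time $0$ is an exit.* Under $P'$, given the path up to time $t\ge0$, time $t$ is an exit with probability at most $1-\rho^{-2d}\le2d\ln\rho$. Whether it is an exit is decided by time $t+2d$.

Put $J=\lceil\ln^2k\rceil$. A residue class modulo $2d$ contains at most $2k/d$ times in $[0,2k)$. The $P'$-probability that at least $J$ of them are exits is at most $(4k\ln\rho)^J/J!$. Since $k\ln\rho=O(\ln k)$, this is smaller than any fixed power of $1/k$. By a union bound, Lemma 4.3 and stationarity,
$$P\big([-k,k)\text{ contains more than }2dJ\text{ exits}\big)\le\eta+k^{-2m}.$$

Suppose now that there are at most $2dJ$ such exits. On $F$, let $v$ be the word from time $x_1-k$ to time $y_m$, and let $u=k-x_m\in[0,k)$. There are at most $k^{m-1}d^m$ possible words $v$. Shift time by $u$. Then $v$ has its $m$-th miss at time $0$, time $u$ is an exit, and $[0,k)$ contains at most $2dJ$ exits. A given path satisfies this for at most $2dJ$ values of $u$. By stationarity and Lemma 4.1, the total probability is at most
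$$2dJ\sum_v\mu[v]\lesssim(d/k)^{m+1}.$$

*(iii) The vector $x$ lies outside a few cubes determined by $Q_0$.* Consider the cubes $K_z=dz+[0,d)^m$, with $z\in\mathbb Z^m$, that meet $[1,k]^m$. Put
$$w_q(z)=\nu_q\big(y\in dz+[0,2d)^m\big).$$
Say that $z'$ *precedes* $z$ if it is lexicographically smaller and congruent to $z$ modulo $2$ in every coordinate. Then $z_i'\le z_i-2$ for some $i$. Hence $x\in K_z$ and $y\in dz'+[0,2d)^m$ together imply Bad.

Say that $q$ *owns* $K_z$ if $w_q(z)\ge k^{-2m}$ and $w_q(z)>2w_q(z')$ for every $z'$ preceding $z$. Within each of the $2^m$ parity classes, the weight more than doubles from one owned cube to the next. So each state owns $O(\ln k)$ cubes.

If $x\in K_z$ and $Q_0$ does not own $K_z$, then
$$P'(F\mid\text{past})\le w_{Q_0}(z)\le k^{-2m}+2P'(\mathrm{Bad}\mid\text{past}).$$
By Lemma 4.3, this part of $F$ has $P$-probability at most $5\eta+2k^{-2m}$.

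On the rest of $F$, the state $Q_0$ is not looping and $x$ lies in a cube that it owns. Lemma 4.4 gives
$$(d/k)^m\lesssim|\mathcal T|\,d^{2m-1}k^{-2m},$$
that is, $|\mathcal T|\gtrsim k^m/d^{m-1}$. ∎

## 5 Conclusion

For a fixed miss budget, we have determined the exponents of the trade-off between size and largest eigenvalue, over the range between linear size and the exact automaton. Deterministic compression, including Trim, is polynomially far from optimal throughout that range. Unambiguous automata attain the optimal exponent and can be used in the existing stability test.

The results are asymptotic, and they count states rather than transitions. We make no claim about running times at $k=300$ or about the verdict for a particular plant. For an ambiguous automaton the eigenvalue counts paths, and can exceed the growth rate of the language. The best trade-off for the number of distinct words accepted by such automata remains open.

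## A The structure of the tiles

### Proof of Lemma 3.3

A dyadic square is a set $[u\kappa,(u+1)\kappa)\times[v\kappa,(v+1)\kappa)$ with $u,v\in\mathbb Z$ and $\kappa$ a power of two. The maximal dyadic squares in the strip $0\le p'-p<\beta$ partition that strip. Their sides satisfy $\kappa<\beta$. Since $\kappa$ divides $\beta$, those that meet $\Gamma$ lie inside $\Gamma$.

The parent of a maximal square of side $\kappa$ contains a point outside the strip, and $p'-p$ varies by less than $4\kappa$ on the parent. On the square itself, $p'-p$ therefore lies in $[0,4\kappa)\cup[\beta-4\kappa,\beta)$. The maximal squares of side $\kappa$ in $\Gamma$ thus cover at most $8\kappa m\beta$ points, and number at most $8m\beta/\kappa$.

Assign each square its side as width. Remove the column $p=0$ from all squares, and make that column one tile of width $\beta$. All three properties follow. ∎

## B The size of $\mathcal U$

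### Proof of Theorem 3.8

We first count summaries. For $1\le r<e_j$, test $j$ is open after level $r$, so $-m\beta^{n-r}<\underline s_{j,r}<0$. Given the earlier digit sums, this leaves at most $m$ values for $S_{j,r}$. The last digit sum has at most $m\beta$ values, and the other entries have $(\ln k)^{O(n)}$ possibilities. There are thus $k^{o(1)}$ summaries, and $k^{o(1)}$ choices for the $2m-1$ summaries in a record.

These summaries determine the sets $I_{j,r}$ and the widths $\kappa_{j,r}$. By Lemma 3.3, a nonempty layer can then be chosen in at most
$$\frac{8m\beta}{\kappa_{j,r}}\,(2m\beta)^{|I_{j,r}|-1}=O(c_{j,r})$$
ways. By (3), there are at most $k^{o(1)}B^{m-1}$ records. Each contributes at most $2\beta^n+1=k^{1+o(1)}$ states. ∎

## C The language of $\mathcal U$

### Proof of Lemma 3.1

We repair each accepted word in many ways and count the results. A word of length $\ell$ is determined by its number of leading hits and its list of gaps $g_1,\dots,g_M$. For an accepted word all slacks are at least $-D$, so $M\le2m\ell/k+m$.

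Call $j\in[m,M-m+1]$ *marked* if its neighbourhood lies in $Z$. For each list, choose a maximal set $J$ of marked indices at mutual distance at least $2m-1$. Let $J^+$ consist of the indices in $[1,M]$ within distance $2m-2$ of $J$. It contains every marked index. It also contains the index sets of the neighbourhoods of all $j\in J$, and these sets are disjoint.

Add $D$ to each gap among the first $m$ and the last $m$. In addition, add an arbitrary $v_j\in[D,2D)$ to each gap $j\in J^+$. Every failed test contains a marked gap or one of the end gaps, so it gains at least $D$. The result $g'$ is therefore the gap list of an admissible word of length at most $\ell+2mD+8mD|J|$.

Fix $M$ and $J$, and count the pairs $(g,v)$. For a given $g'$, at most a fraction $\varphi^{|J|}$ of the vectors $v$ lead back to a list that is marked at every $j\in J$. Indeed, as $v$ varies, the neighbourhoods range independently over cubes of side $D$. The number of lists with this $M$ and $J$ is thus at most $\varphi^{|J|}$ times the number of possible $g'$, and so at most
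$$C_k\,\lambda^\ell\,(\varphi\lambda^{8mD})^{|J|},$$
where $C_k$ does not depend on $\ell$, $M$ or $J$.

Summing over $J$ gives $C_k\lambda^\ell(1+\varphi\lambda^{8mD})^M$. Summing over $M$ and the leading hits costs a factor polynomial in $\ell$. By Remark 2.3 and (1),
$$\varepsilon(\mathcal T)\le2m\,\varphi\,\lambda^{8mD}=O(\varphi).\qquad∎$$

### Proof of Theorem 3.9

Let test $i$ fail in a run of $\mathcal U$, and put $e=e_i\ge1$. By Theorem 3.7, its true summary also occurs in an admissible sequence, so $\overline s_{i,e}\ge0$. Since $\underline s_{i,e}\le s_i<0$, the test is open after level $e$. By (R), one of its gaps, say $j$, is full after level $e$.

The nonempty layers of gap $j$ are then exactly those at levels $1,\dots,e$. Fullness and (3) give
$$\prod_{r\le e}c_{j,r}\ge B^{m-1},\qquad \beta^e\ge B.\tag{6}$$
By (2), $s_i>-m\beta^n/B=-k^{1-\alpha+o(1)}$. This proves the second claim, and shows that $s_i\ge-D$.

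Let $Z$ be the set of neighbourhoods of all gaps $j$ that arise in this way. The *type* of such a gap consists of the depths $e_{j-m+1},\dots,e_j$ and the widths $\kappa_{j,1},\dots,\kappa_{j,e}$. There are $k^{o(1)}$ types. Fix a type and a cube of side $D$.

- By Lemma 3.3, the gap $g_j$ has at most $\beta^{n-e}\prod_{r\le e}8\kappa_{j,r}$ values.
- For $j-m+1\le h\le j$, the slack $s_h$ has at most $2m\beta^{n+1-e_h}$ values. If $e_h\ge1$, this follows from (2), since test $h$ is open after level $e_h-1$. If $e_h=0$, it holds because $s_h$ takes at most $mD$ values on the cube.
- The gaps $g_{j+1},\dots,g_{j+m-2}$ have at most $D^{m-2}$ joint values.

These data determine the neighbourhood. The slack $s_j$ gives $g_{j+m-1}$, and the slacks $s_{j-1},\dots,s_{j-m+1}$ give $g_{j-1},\dots,g_{j-m+1}$ in turn. Since $\sum_he_h=\sum_r|I_{j,r}|$, the product of the bounds is at most
$$k^{2m-1+o(1)}\,\beta^{-e}\prod_{r\le e}\frac{\kappa_{j,r}}{\beta^{|I_{j,r}|}}
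=\frac{k^{2m-1+o(1)}}{\beta^e\prod_{r\le e}c_{j,r}}
\le\frac{k^{2m-1+o(1)}}{B^m},$$
where the last step uses (6). Summing over types, Lemma 3.1 applies with $\varphi=k^{-m\alpha+o(1)}$. ∎

## D The distribution of typical paths

### Proof of Lemma 4.1

Insert fewer than $D$ hits into each of the $h-1$ gaps of $v$. This gives $D^{h-1}$ words. Each begins with a miss, and none is a prefix of another. By (4), each has probability at least $\lambda^{-2mD}\mu[v]$. Their probabilities sum to at most $\mu[0]\le m/k$. The claim follows from (1). ∎

### Proof of Lemma 4.2

Any choice of gaps from $[\lceil k/m\rceil,\lceil k/m\rceil+D)$ is admissible. Hence
$$\ln\lambda\ge\frac{\ln D}{k/m+D+1}=(m-o(1))\frac{\ln k}{k}.$$
Put $\pi=\mu[0]\le m/k$. The entropy rate is at most the entropy of one letter, so $\ln\lambda\le\pi(1+\ln(1/\pi))$. It follows that $k\pi=m-o(1)$. A window of length $k$ never contains more than $m$ misses, so it contains exactly $m$ with probability $1-o(1)$. Thus, with probability $1-o(1)$, the vector $x$ is defined and $(x,y)\in[1,k]^{2m}$.

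By Lemma 4.1, each value of $(x,y)$ has probability $\lesssim k^{-2m}$. Among the values with $y\ge x$, only $O(\Delta k^{2m-1})$ have one of $x_1$, $x_{i+1}-x_i$ or $y_i-x_i$ below $\Delta$. Take $\Delta=\lfloor k/(\ln k)^C\rfloor$ with $C$ so large that these values have total probability $o(1)$, and discard them. Also discard all values of probability below $k^{-2m}/4$, whose total probability is at most $1/4$.

Let $G$ consist of the first components of the remaining pairs. Then $\mu(x\in G)\ge1/2$ and $G\subseteq[\Delta,k-\Delta]^m$.

Take a remaining pair $(\xi,\zeta)$ and $\sigma\in[0,\Delta)^m$. In the word on the times $-k+1,\dots,\zeta_m$, move the miss at $\zeta_i$ back to $\xi_i+\sigma_i$, for every $i$. The misses keep their order. Each moved miss stays at distance at least $k$ from the $m$-th miss before it. In any context, it moves away from the $m$-th miss after it. So (4) applies, with words of equal length, and gives the stated bound. ∎

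### Proof of Lemma 4.3

Let $E_t$ be the transition at time $t$. On the times $-k+1,\dots,3k$, the relative entropy of $P$ with respect to $P'$ is
$$\mathbb E_P\big[-\ln\nu_{Q_0}(E_1,\dots,E_{3k})\big]-H_P(E_1,\dots,E_{3k}\mid E_{-k+1},\dots,E_0).$$
The first term equals $3k\ln\rho+\mathbb E_P[\ln f_{Q_0}-\ln f_{Q_{3k}}]$, which is $3k\ln\rho$ by stationarity. The conditional entropy is at least $3k$ times the entropy rate of $P$, hence at least $3k\ln\lambda$. So the relative entropy is at most $\eta$.

The variational inequality for relative entropy now gives
$$\mathbb E_P\,\psi\le\eta+\ln\mathbb E_{P'}\exp(\psi)$$
for every function $\psi$ of these transitions. Taking $\psi=\mathbf 1_F$ proves the first claim. For the second, take $\psi=-t\,\mathbf 1_{\mathrm{Bad}}$ and let $t\to\infty$. Since $P(\mathrm{Bad})=0$, we get $0\le\eta+\ln(1-P'(\mathrm{Bad}))$, and hence $P'(\mathrm{Bad})\le\eta$. ∎

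### Proof of Lemma 4.4

For the first bound, let $v$ be the word from time $x_1-k$ to time $x_m-k$. It is determined by the differences $x_i-x_m$, so it has at most $(2d)^{m-1}$ values. For the second bound, extend $v$ to time $y_m$. It then has at most $(2d)^{m-1}d^m$ values.

In both cases $u=k-x_m$ ranges over at most $d$ consecutive nonnegative integers. By stationarity, the contribution of a pair $(v,u)$ is at most the probability of the following event: $v$ occurs with its $m$-th miss at time $0$, the times $1,\dots,u$ are hits, and $Q_u=q$.

For fixed $v$ these events are disjoint, since two of them together would put $q$ on a cycle of fewer than $d$ hits. Their probabilities therefore sum to at most $\mu[v]$. Summing over $v$ and applying Lemma 4.1, with $h=m$ and $h=2m$ respectively, proves both bounds. ∎
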